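# Exact Average Consensus without a Common Scale: A Sharp Law of the Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Chen and Larsson proved that a decaying anchor drives a network with noisy links to its exact initial average. Their algorithm still works if every agent measures states with its own unknown origin and unit. We determine how fast any algorithm with this property can converge almost surely. Under Gaussian noise, for almost every vector of initial states and units, the largest error of any protocol is infinitely often at least $(c^*-o(1))(\log\log t/t)^{1/4}$. This covers nonlinear, randomized and centralized protocols. The constant $c^*$ is an explicit function of the electrical energy of the initial disagreement. A distributed protocol that knows the graph and the noise level in local units attains $c^*$ on every instance, under martingale noise with the same covariance bound and bounded third moments. Under this noise, anchoring with suitable stepsizes attains the optimal order. Only its constant can therefore be improved.

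## I. INTRODUCTION

Networks of sensors and robots often have to agree on the mean $x^*$ of their initial states while observing one another only through noise. In the usual model, agent $i$ receives $y_{ij}[t]=x_j[t]+\epsilon_{ij}[t]$ from each neighbor $j\in\mathcal N_i$. Stochastic approximation then produces agreement, but on a random value [2], [3]. Deng, Chen and Larsson [1] remove the random error by *anchor-based average consensus* (AAC),

$$x_i[t+1]=x_i[t]+\alpha[t]\sum_{j\in\mathcal N_i}w_{ij}\big(y_{ij}[t]-x_i[t]\big)-\eta[t]\big(x_i[t]-x_i[0]\big).\tag{1}$$

They prove almost sure convergence to $x^*$ without a rate, and they observe numerically that the anchor slows convergence.

Recursion (1) is a two-stepsize decentralized gradient method. The known mean-square rate for such methods is $O(t^{-1/2})$ [4], [5]. Existing lower bounds for averaging address other obstacles, such as network size [6] or channel capacity [7]. They do not say whether the slowness of (1) is necessary.

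We approach this question through a symmetry of (1). The update uses only differences of states and is homogeneous in them. Each agent can therefore run it with an uncalibrated instrument, as robots with private coordinate systems must [8]. Among all algorithms with this property, and under the noise assumptions of Section II, we show the following.

- The optimal almost sure rate is $(\log\log t/t)^{1/4}$. We find its exact constant on every connected graph, for almost every instance.
- AAC attains this rate with stepsizes admitted in [1].
- On almost every instance, the mean-square order $t^{-1/2}$ cannot be improved either.

The obstacle is that agents resting at $x^*$ learn nothing about the ratios of their units, although they need these ratios to locate $x^*$.

Several ingredients come from other fields. Uninformative optimal actions cause $\sqrt T$ expected regret in dynamic pricing [9] and adaptive control [10], and sharp regret constants for a related problem appear in [11]. Our deformation of an instance is a network version of the demand curves that cross at one price in [9]. We use the change of measure of [12]. We sum error probabilities over geometric time scales, as in the $\sqrt{\log\log t/t}$ lower bounds for estimation from i.i.d. data [13], [14]. Here, however, the information is generated by the very error that is being minimized, which changes both the exponent and the constant. Our protocol uses least squares on relative measurements, whose variance is an effective resistance [15], and it sends messages through motion, as in [16].

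## II. PRELIMINARIES ON CONSENSUS WITHOUT A COMMON SCALE

Consider a connected undirected graph with $N\ge2$ synchronous agents, and let $\mathcal A=\{(i,j):j\in\mathcal N_i\}$. Agent $i$ has an initial state $\theta_i=x_i[0]\in\mathbb R$ and a unit $u_i>0$. The *instance* $\omega=(\boldsymbol\theta,\mathbf u)$ is unknown to the agents. Agent $i$ chooses its displacement $p_i[t]$ and reads its neighbors, both in its own frame:

$$x_i[t]=\theta_i+u_ip_i[t],\qquad z_{ij}[t]=\frac{x_j[t]-\theta_i}{u_i}+\xi_{ij}[t].\tag{2}$$

This is the link model of [1] with $\epsilon_{ij}=u_i\xi_{ij}$.

**Definition 1.** A *protocol* sets $\mathbf p[0]=\mathbf 0$ and chooses $\mathbf p[t]$ as a measurable function of $\mathbf z[0],\dots,\mathbf z[t-1]$ and an independent random seed. It may depend on the graph and on the constant $\sigma$ below, but not on $\omega$. It is *distributed* if $p_i[t]$ uses only the readings of agent $i$.

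### A. Assumptions on Link-Level Disturbances

Let $\mathcal F_t$ be generated by the seed and the readings before time $t$. Fix $\sigma>0$.

**Assumption 1.** Almost surely, $\mathbb E[\boldsymbol\xi[t]\mid\mathcal F_t]=\mathbf 0$ and $\mathbb E[\boldsymbol\xi[t]\boldsymbol\xi[t]^\top\mid\mathcal F_t]\preceq\sigma^2\mathbf I$, and $\mathbb E[\|\boldsymbol\xi[t]\|^3\mid\mathcal F_t]$ is bounded by a constant.

**Assumption 2.** The $\xi_{ij}[t]$ are i.i.d. Gaussian with mean zero and variance $\sigma^2$.

Our upper bounds use Assumption 1, which needs one more moment than [1]. Our lower bounds use its special case, Assumption 2, which satisfies the noise hypothesis of [1].

### B. Almost Sure Rates

For $t\ge16$, put $\ell_t=\log\log t$ and $r_t=(\ell_t/t)^{1/4}$. For $t<16$, use the values at $16$. Then $r_t$ is non-increasing and $\sum_{s<t}r_s^2\sim2\sqrt{t\ell_t}$. Define

$$\psi[t]=\max_i|x_i[t]-x^*|,\qquad D[t]=\sum_{s<t}\psi[s]^2,\qquad \Psi=\limsup_{t\to\infty}\frac{\psi[t]}{r_t}.$$

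We need a standard form of the upper law of the iterated logarithm.

**Lemma 1.** Let Assumption 1 hold. Let $\mathbf g[t]$ be $\mathcal F_t$-measurable with $\limsup_t t^{1/4}\ell_t^{-\rho}\|\mathbf g[t]\|\le\gamma$ almost surely, for constants $\rho,\gamma$. Then, almost surely,

$$\limsup_{t\to\infty}\ t^{-1/4}\ell_t^{-\rho-1/2}\Big|\sum_{s<t}\mathbf g[s]^\top\boldsymbol\xi[s]\Big|\le2\sigma\gamma .$$

*Proof.* Fix $\gamma'>\gamma$ and $\lambda>1$. Replace term $s$ by zero if $\|\mathbf g[s]\|>\gamma's^{-1/4}\ell_s^\rho$ or $\|\boldsymbol\xi[s]\|>s^{2/5}$. By the third moment bound and Borel–Cantelli, finitely many terms change. The new terms have conditional means $O(s^{-21/20}\ell_s^\rho)$, which are summable, so we may subtract them.

Up to time $n$, the resulting martingale $M_t$ has increments bounded by $b_n=O(n^{1/5})$. Its predictable variance is at most $V_n=(2+o(1))\sigma^2\gamma'^2\sqrt n\,\ell_n^{2\rho}$. Freedman's inequality [17] states that

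$$\mathbb P\Big(\max_{t\le n}|M_t|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2(V_n+b_ny)}\Big).$$

For $y=\lambda\sqrt{2V_n\ell_n}$, this is eventually at most $2(\log n)^{-\lambda}$, which is summable along $n=\lceil\lambda^k\rceil$. Apply Borel–Cantelli, then let $\lambda\downarrow1$ and $\gamma'\downarrow\gamma$. ∎

## III. SCALE-FREE FORMULATION OF ANCHORING

Subtracting $\theta_i$ from (1) and dividing by $u_i$ gives

$$p_i[t+1]=(1-\eta[t])\,p_i[t]+\alpha[t]\sum_{j\in\mathcal N_i}w_{ij}\big(z_{ij}[t]-p_i[t]\big).$$

The instance does not appear, so AAC is a distributed protocol. As in [1], we assume that the mixing matrix $\mathbf W$ is symmetric, that $\mathbf W\mathbf 1=\mathbf 1$, and that its other eigenvalues lie in $(-1,1)$. We write $\mathbf L=\mathbf I-\mathbf W$.

Let $\mathbf v=\boldsymbol\theta-x^*\mathbf 1$. Define a weighted Laplacian $\boldsymbol\Lambda$ and two constants by

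$$\mathbf f^\top\boldsymbol\Lambda\mathbf f=\sum_{(i,j)\in\mathcal A}\frac{(f_j-f_i)^2}{\sigma^2u_i^2},\qquad K(\omega)=\frac{\mathbf v^\top\boldsymbol\Lambda^+\mathbf v}{N^2},\qquad c^*(\omega)=2K(\omega)^{1/4},\tag{3}$$

where $^+$ denotes the pseudoinverse. Thus $N^2K$ is the power dissipated when currents $v_i$ are injected into the network with conductances $\sigma^{-2}(u_i^{-2}+u_j^{-2})$. The kernel of $\boldsymbol\Lambda$ is always $\operatorname{span}\{\mathbf 1\}$, so $\boldsymbol\Lambda^+$ and $K$ are smooth in $\omega$.

*Remark 1.* The results can also be read in the model of [1], with no reference to instruments. Suppose that each agent's rule commutes with all maps $x\mapsto\lambda x+b$, $\lambda>0$, applied to its initial value and its received values. Such a rule is a distributed protocol. Examples are linear rules with arbitrary memory whose coefficients sum to one, medians, and trimmed means. The lower bounds then hold for almost all initial states and receiver noise levels $\sigma u_i$.

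## IV. THE OPTIMAL RATE: FROM LOWER BOUND TO ANCHORING

**Theorem 1 (Optimal rate and constant).**

(a) Under Assumption 2, every protocol satisfies $\Psi\ge c^*(\omega)$ almost surely, for Lebesgue-almost every $\omega$.

(b) There is a deterministic distributed protocol that, under Assumption 1, satisfies $\Psi\le c^*(\omega)$ almost surely, for every $\omega$.

(c) Under Assumption 2, every protocol satisfies $\limsup_t\sqrt t\,\mathbb E\,\psi[t]^2\ge\sqrt{K(\omega)}/100$ for almost every $\omega$.

**Theorem 2 (Rate of anchoring).** Let Assumption 1 hold. Fix $\alpha_0>0$ and take

$$\eta[t]=\frac1{2(t+t_1)},\qquad \alpha[t]=\alpha_0(t+t_1)^{-3/4}\ell_{t+t_1}^{-1/4},\tag{4}$$

with $t_1\ge16$ large enough that $\alpha[0]<1$. Put $\bar\sigma=\frac\sigma N\big(\sum_{\mathcal A}w_{ij}^2u_i^2\big)^{1/2}$. For every $\omega$, AAC satisfies

$$\Psi\le\frac{\|\mathbf L^+\mathbf v\|_\infty}{2\alpha_0}+2\alpha_0\bar\sigma\quad\text{almost surely},\tag{5}$$

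with equality under Assumption 2.

The stepsizes (4) are decreasing, non-summable and square-summable, and $\sum\eta[t]^2/\alpha[t]<\infty$. They therefore meet all stepsize conditions of [1]. The next three subsections contain the proofs.

### A. Why Can No Protocol Be Faster?

Let Assumption 2 hold and fix a protocol. A *transcript* consists of the seed and all readings, and $\mathbb P_\omega$ denotes its law. A transcript determines every $\mathbf p[t]$. Hence $e_i[t]=x_i[t]-x^*$, $\psi[t]$ and $D[t]$ are defined for every pair of an instance and a transcript.

We deform an instance by stretching each agent's frame about the point $x^*$. For $\mathbf v\ne\mathbf 0$, put $\mathbf f=\boldsymbol\Lambda^+\mathbf v/(NK)$, so that $\mathbf f^\top\mathbf v=N$ and $\mathbf f^\top\boldsymbol\Lambda\mathbf f=1/K$. Define

$$T_h\omega=\big(\theta_i+hf_iv_i,\ (1+hf_i)u_i\big)_{i\le N}.$$

A prime marks a quantity evaluated at $T_h\omega$ on the same transcript.

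**Lemma 2.** Let $U$ be a closed ball of instances with $\mathbf v\neq\mathbf 0$. There are a constant $C$ and a bounded open set $U_1$ of instances such that, for all small $|h|$, the map $T_h:U\to U_1$ is injective with Jacobian at least $1/2$. Moreover, for $\omega\in U$:

(i) $|e_i'[t]-(e_i[t]-h)|\le C|h|\,\psi[t]$.

(ii) Let $\nu$ be a bounded stopping time, let $F\in\mathcal F_\nu$, and let $V,y>0$ be constants. If $(1+C|h|)h^2D[\nu]\le K(\omega)V$ on $F$, then

$$\mathbb P_{T_h\omega}(F)\ge e^{-V/2-y}\big(\mathbb P_\omega(F)-V/y^2\big).$$

*Proof.* The map $T_h$ is the identity plus $h$ times a smooth vector field, which gives the first claim.

Since $e_i=v_i+u_ip_i$, we have $x_i'=x^*+(1+hf_i)e_i$. The new initial average is $x^*+h$. This proves (i).

The conditional mean of $z_{ij}$ is $\mu_{ij}=(e_j-v_i)/u_i$. Using $\theta_i'=x^*+(1+hf_i)v_i$, we obtain

$$\mu_{ij}'-\mu_{ij}=\frac{h(f_j-f_i)\,e_j}{(1+hf_i)u_i},\qquad\text{so}\qquad\frac{\|\boldsymbol\mu'-\boldsymbol\mu\|^2}{\sigma^2}\le(1+C|h|)\frac{h^2\psi^2}{K}.$$

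The likelihood ratio $d\mathbb P_{T_h\omega}/d\mathbb P_\omega$ on $\mathcal F_\nu$ is $\exp(X-Y/2)$, where

$$X=\sigma^{-2}\sum_{s<\nu}(\boldsymbol\mu'[s]-\boldsymbol\mu[s])^\top\boldsymbol\xi[s],\qquad Y=\sigma^{-2}\sum_{s<\nu}\|\boldsymbol\mu'[s]-\boldsymbol\mu[s]\|^2.$$

On $F$ we have $Y\le V$. Stop the martingale $X$ just before its predictable variance $Y$ exceeds $V$. Chebyshev's inequality then gives $\mathbb P_\omega(X<-y,\ Y\le V)\le V/y^2$. Integrating the likelihood ratio over $F\cap\{X\ge-y\}$ proves (ii). ∎

Thus a shift of the target by $h$ is detected only through $h^2D[t]$. The next lemma is deterministic and is the source of the exact constant. It shows that a trajectory with small errors is exposed, on every time scale, to a shift that is hard to detect.

**Lemma 3.** Let $0<c<c_1<2\kappa^{1/4}$. There are an integer $Q\ge2$ and a finite set $H\subset(0,\infty)$ with the following property for all large $n$. If $D[n]\le3c^2\sqrt{n\ell_n}$ and $\psi[t]\le cr_t$ for $t\ge n$, then some $t\in[n,Qn]$ and $h\in r_nH$ satisfy

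$$\psi[t]+h>c_1r_t,\qquad h^2D[t]\le2\kappa\ell_n.$$

*Proof.* Choose $\kappa_1<\kappa$ and $\gamma<1$ with $c_2:=2\gamma\kappa_1^{1/4}>c_1$. Choose $Q$ with $Q^{(1-\gamma^2)/2}>3c^2c_2^2/\kappa_1$. Write $\ell=\ell_n$ and $h_t=(2\kappa_1\ell/D[t])^{1/2}\in(0,\infty]$. Suppose that

$$\psi[t]+h_t\le c_2(\ell/t)^{1/4}\quad\text{for all }t\in[n,Qn].\tag{6}$$

The arithmetic–geometric mean inequality gives

$$c_2(\ell/t)^{1/4}\le\gamma\big(\sqrt{D[t]/(2t)}+h_t\big).$$

With (6), this yields $D[t+1]-D[t]=\psi[t]^2\le\gamma^2D[t]/(2t)$. Hence

$$D[Qn]\le2Q^{\gamma^2/2}D[n]\le6c^2Q^{\gamma^2/2}\sqrt{n\ell}.$$

But (6) at $t=Qn$ requires $D[Qn]\ge2\kappa_1c_2^{-2}\sqrt{Qn\ell}$, contrary to the choice of $Q$.

So (6) fails at some $t$. Since $\ell_{Qn}/\ell_n\to1$, for large $n$ the number $\tilde h=\min\{h_t,2c_1r_n\}$ satisfies $\psi[t]+\tilde h>c_1r_t$. Also $D[t]\le(3+Q)c^2\sqrt{n\ell}$, so $\tilde h/r_n$ lies in a fixed compact subinterval of $(0,\infty)$. Let $H$ be a geometric grid of ratio $\sqrt{\kappa/\kappa_1}$ covering this interval, and round $\tilde h$ up to $r_nH$. ∎

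*Proof of Theorem 1(a).* Let $\mathbb M=d\omega\otimes\mathbb P_\omega$ be the joint measure on instances and transcripts. Suppose that $\mathbb M(\Psi<c^*)>0$. By countable additivity and continuity of $K$, there are a ball $U$ as in Lemma 2 and constants $c,\kappa,t_0,D_0$, with $0<c<2\kappa^{1/4}$ and $\kappa<\min_UK$, such that

$$B=\{\omega\in U,\ D[t_0]\le D_0,\ \psi[t]\le cr_t\text{ for all }t\ge t_0\}$$

has $\mathbb M(B)>0$. Fix $c<c_0<c_1<2\kappa^{1/4}$ and define the first exit time

$$\tau=\inf\{t\ge t_0:\psi[t]>c_0r_t\}.$$

We show that $\tau$ takes finite values with infinite total mass, which is impossible. Throughout, $n$ is large.

*Step 1: a deformed instance exits near time $n$.* Take a pair in $B$. Lemma 3 applies and supplies $t$ and $h$. Give $h$ the sign opposite to an $e_i[t]$ of largest modulus. By Lemma 2(i),

$$\psi'[t]\ge\psi[t]+|h|-C|h|cr_t>c_0r_t,$$

so $\tau'\le t$. Next, for $t_0\le s\le n/Q_1$, Lemma 2(i) gives

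$$\psi'[s]\le(1+C|h|)cr_s+r_n\max H\le c_0r_s .$$

Here $Q_1$ is a large fixed integer, and we used $r_n/r_s\le Q_1^{-1/4}+o(1)$. Hence the pair belongs to

$$F_h=\{n/Q_1<\tau'\le Qn,\ \ h^2D[\tau']\le2\kappa\ell_n\}.$$

There are only $2|H|$ possible values of $h$. So one deterministic value $h=h(n)$ has $\mathbb M(B\cap F_h)\ge\mathbb M(B)/(2|H|)$.

*Step 2: change of measure.* Fix $\vartheta$ with $\kappa/\min_UK<\vartheta<1$. For $\omega\in U$, apply Lemma 2(ii) to the section of $F_h$ at $\omega$, with

$$\nu=\min\{\tau',Qn\},\qquad V=2\vartheta\ell_n,\qquad y=(1-\vartheta)\ell_n.$$

Since $e^{-\ell_n}=1/\log n$, we get, uniformly on $U$,

$$\mathbb P_{T_h\omega}(n/Q_1<\tau'\le Qn)\ge\frac{\mathbb P_\omega(F_h)-O(1/\ell_n)}{\log n}.$$

Integrate over $U$ and change variables from $\omega$ to $T_h\omega$. This gives

$$\mathbb M\big(\omega\in U_1,\ n/Q_1<\tau\le Qn\big)\ge\frac{\mathbb M(B)}{8|H|\log n}.$$

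*Step 3: summation.* For $n=(QQ_1)^k$, the events on the left are disjoint. Their total mass is thus at most the volume of $U_1$. The right sides have a divergent sum over $k$, a contradiction. ∎

*Proof of Theorem 1(c).* Suppose the claim fails. By countable additivity and inner regularity, there are a ball $U$ as in Lemma 2, a compact set $S\subset U$ of positive volume, and constants $m>0$, $t_0\ge1$, $D_0$ such that, on $S$,

$$10^4m^2\le K,\qquad\mathbb P_\omega(D[t_0]>D_0)\le\tfrac1{20},\qquad\mathbb E_\omega\psi[t]^2\le m/\sqrt t\quad(t\ge t_0).$$

Take $n$ large and $h=(200m/\sqrt n)^{1/2}$. The set $T_hS$ has at least half the volume of $S$. It lies in a neighborhood of $S$ whose volume tends to that of $S$. Hence some $\omega\in S$ has $T_h\omega\in S$.

Let $F=\{\psi[n]\le h/3,\ D[n]\le17m\sqrt n\}$. Markov's inequality gives $\mathbb P_\omega(F)\ge1-\frac9{200}-\frac1{20}-\frac18>\frac34$. Lemma 2(ii) with $\nu=n$, $V=1$ and $y=2$ gives $\mathbb P_{T_h\omega}(F)>1/25$. On $F$, Lemma 2(i) gives $\psi'[n]\ge h/2$. The mean-square error at $T_h\omega$ therefore exceeds $h^2/100=2m/\sqrt n$, which contradicts $T_h\omega\in S$. ∎

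### B. A Distributed Protocol That Attains the Constant

The agents oscillate in unison about their estimate of $x^*$ and use the oscillation to compare their units. The optimal physical amplitude is $Ar_t$, where $A=K^{1/4}$. This is half of the permitted error, and estimation takes the other half.

Fix a spanning tree rooted at agent 1. Epoch $k\ge1$ starts at time $n_k$, with $n_1=1$, and we write $\bar r_k=r_{n_k}$. Agent $i$ holds a center $q_i^k\in[-k,k]$ and an amplitude $a_i^k\in[1/k,k]$, initially $0$ and $1$. An epoch has three parts.

**Probing.** During an interval $I_k$ of $m_k=2k^{15}$ steps, agent $i$ uses $p_i[t]=q_i^k+(-1)^ta_i^k\bar r_k$. It records the averages $\bar z_{ij}^k$ of $z_{ij}[t]$ and $C_{ij}^k$ of $(-1)^tz_{ij}[t]$ over $I_k$.

**Reporting.** The report of agent $i$ lists $q_i^k$, the $\bar z_{ij}^k$, and all $a_i^l,C_{ij}^l$ with $l\le k$. Each number is clipped to $[-2^k,2^k]$ and rounded to a multiple of $2^{-k}$, giving $O(k^2)$ bits. All reports are relayed to all agents along the tree on a fixed schedule. To send a bit, agent $j$ uses $p_j[t]=q_j^k\pm(-1)^tk^{-4}$ for $2k^{12}$ steps. The receiver $i$ takes the sign of $\sum_t(-1)^tz_{ij}[t]$. Agents that are not sending stay at their centers.

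**Updating.** Each agent performs the following computation on the reports it has decoded.

1. With $S_k=\sum_{l\le k}m_l\bar r_l^2$, estimate $u_j/u_i$ by $\hat\beta_{ij}=S_k^{-1}\sum_{l\le k}m_l\bar r_lC_{ij}^l/a_j^l$.
2. Put $\tilde u_1=1$ and $\tilde u_j=\tilde u_i\hat\beta_{ij}$ down the tree. Let $\hat{\mathbf u}$, normalized by $\hat u_1=1$, minimize $\sum_{\mathcal A}\tilde u_i^{-2}(\log\hat u_j-\log\hat u_i-\log\hat\beta_{ij})^2$.
3. Put $\hat b_1=0$ and $\hat b_j=\hat b_i+\hat u_i(\bar z_{ij}^k-q_i^k)$ down the tree. Put $\hat\theta_i=\hat b_i-\hat u_iq_i^k$, and let $\hat x$ be the mean of the $\hat\theta_i$.
4. Set $q_i^{k+1}=(\hat x-\hat\theta_i)/\hat u_i$ and $a_i^{k+1}=K(\hat{\boldsymbol\theta},\hat{\mathbf u})^{1/4}/\hat u_i$, each projected onto its allowed interval.

If an expression is undefined, the agent keeps its old values.

*Proof of Theorem 1(b).* Rescaling the physical axis preserves the readings and multiplies $\psi$ and $c^*$ by the same factor. We may therefore assume $u_1=1$. Reporting takes $O(k^{14})$ steps, so

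$$n_k\sim k^{16}/8,\qquad S_k\sim2\sqrt{n_k\ell_{n_k}},\qquad k^{-4}=o(\bar r_k).$$

The pathwise estimates below hold almost surely, with constants that may depend on the instance and the sample path.

*Step 1: crude estimates.* By Chebyshev's inequality, one bit is misread with probability $O(k^{-4})$. An epoch thus contains an error with probability $O(k^{-2})$. Likewise, the averages of $\xi_{ij}[t]$ and $(-1)^t\xi_{ij}[t]$ over $I_k$ exceed $k^{-5}$ in modulus with probability $O(k^{-5})$.

By Borel–Cantelli, these events occur finitely often. The numbers in the reports are then $O(k)$, so clipping is eventually inactive and all agents compute the same estimates. Rounding contributes $k^{O(1)}2^{-k}$, which we absorb into the remainders.

By (2), apart from rounding,

$$\hat\beta_{ij}-\frac{u_j}{u_i}=\frac{Z_{ij}}{S_k},\qquad Z_{ij}=\sum_{l\le k}\sum_{t\in I_l}\frac{(-1)^t\bar r_l}{a_j^l}\,\xi_{ij}[t].$$

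The amplitudes are predictable and at least $1/k$, so $\mathbb EZ_{ij}^2\le\sigma^2k^2S_k$. Hence $\mathbb P(|Z_{ij}|>k^{-2}S_k)=O(k^{-2})$. By Borel–Cantelli, $Z_{ij}/S_k$, $\tilde u_i-u_i$ and $\delta_i:=\hat u_i/u_i-1$ are all $O(k^{-2})$.

*Step 2: the centers.* Let $b_i^k=v_i+u_iq_i^k$ be the physical error of the center of agent $i$. Since $\bar z_{ij}^k-q_i^k=(b_j^k-b_i^k)/u_i+O(k^{-5})$, we have

$$\hat b_i=b_i^k-b_1^k+O(R_k),\qquad\hat\theta_i=(1+\delta_i)v_i-b_1^k+O(R_k),$$

where $R_k=k^{-2}\|\mathbf b^k\|+k^{-5}$. Before projection, the update therefore gives

$$b_i^{k+1}=\frac{\mathbf v^\top\boldsymbol\delta}{N(1+\delta_i)}+O(R_k).\tag{7}$$

As $\|\mathbf b^k\|=O(k)$, the right side is $O(1/k)$. So the projection of the centers is eventually inactive. A second use of (7) gives $\|\mathbf b^k\|=O(k^{-2})$, and then $R_k=O(k^{-4})$. Continuity of $K$ gives $u_ia_i^k\to A$. Throughout epoch $k+1$, it follows that

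$$\psi[t]\le|\mathbf v^\top\boldsymbol\delta|/N+(A+o(1))r_t.\tag{8}$$

This completes the proof if $\mathbf v=\mathbf 0$. Assume now that $\mathbf v\ne\mathbf 0$, so $A>0$.

*Step 3: the sharp estimate.* We have

$$\log\hat\beta_{ij}-\log\frac{u_j}{u_i}=\frac{u_iZ_{ij}}{u_jS_k}+O(k^{-4}),\qquad\log\frac{\hat u_i}{u_i}=\delta_i+O(k^{-4}).$$

Replacing the weights $\tilde u_i^{-2}$ by $u_i^{-2}$ in the least-squares normal equations also costs $O(k^{-4})$. Test these equations against $\boldsymbol\phi=\boldsymbol\Lambda^+\mathbf v$ to obtain

$$\mathbf v^\top\boldsymbol\delta=\boldsymbol\phi^\top\boldsymbol\Lambda\boldsymbol\delta=\frac1{S_k}\sum_{\mathcal A}\frac{(\phi_j-\phi_i)Z_{ij}}{\sigma^2u_iu_j}+O(k^{-4}).$$

The sum equals $\sum_{t<n_{k+1}}\mathbf g[t]^\top\boldsymbol\xi[t]$, where $\mathbf g[t]=\mathbf 0$ outside the probing intervals and

$$g_{ij}[t]=\frac{(-1)^t\bar r_l(\phi_j-\phi_i)}{\sigma^2u_i\,u_ja_j^l}\qquad(t\in I_l).$$

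Since $u_ja_j^l\to A$ and $\boldsymbol\phi^\top\boldsymbol\Lambda\boldsymbol\phi=N^2A^4$, we have $\limsup\|\mathbf g[t]\|/r_t=NA/\sigma$. Lemma 1 with $\rho=1/4$ now gives, for $n=n_{k+1}$,

$$\frac{|\mathbf v^\top\boldsymbol\delta|}N\le\frac{(2A+o(1))\,n^{1/4}\ell_n^{3/4}}{2\sqrt{n\ell_n}}=(A+o(1))r_n.$$

With (8) and $n_{k+2}/n_{k+1}\to1$, this proves $\Psi\le2A=c^*$. ∎

*Remark 2.* The null set in Theorem 1(a) cannot be removed. A protocol may guess a fixed vector of units, use it as $\hat{\mathbf u}$, and omit the probing oscillation. If the guess is right, then $\boldsymbol\delta=\mathbf 0$ and (7) gives $\Psi=0$. In particular, the lower bounds do not apply to agents that share a calibrated scale.

### C. The Exact Rate of Anchoring

*Proof of Theorem 2.* Following [1], write $\mathbf x[t]-x^*\mathbf 1=\Delta[t]\mathbf 1+\mathbf d[t]$ with $\mathbf d[t]\perp\mathbf 1$. Let $\mathbf P$ be the orthogonal projector onto $\mathbf 1^\perp$, and put $\zeta_i[t]=u_i\sum_jw_{ij}\xi_{ij}[t]$.

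*Average bias.* Let $\Gamma_t=\prod_{s<t}(1-\eta[s])^{-1}$. Then $\Gamma_t\sim\Gamma\sqrt t$ for some $\Gamma>0$, and

$$\Gamma_t\Delta[t]=\sum_{s<t}\Gamma_{s+1}\alpha[s]\,\frac{\mathbf 1^\top\boldsymbol\zeta[s]}N.$$

Lemma 1 with $\rho=-1/4$ and $\gamma=\Gamma\alpha_0\bar\sigma/\sigma$ gives $\limsup|\Delta[t]|/r_t\le2\alpha_0\bar\sigma$.

Under Assumption 2, the sum is distributed as a Brownian motion sampled at times asymptotic to $2\Gamma^2\alpha_0^2\bar\sigma^2\sqrt{t/\ell_t}$, with gaps tending to zero. The classical law of the iterated logarithm then shows that $\Delta[t]/r_t$ has both $\pm2\alpha_0\bar\sigma$ as limit points.

*Disagreement.* Put $\varrho_t=\eta[t]/\alpha[t]\sim r_t/(2\alpha_0)$ and $\tilde{\mathbf d}[t]=\mathbf d[t]-\varrho_t\mathbf L^+\mathbf v$. Then $\tilde{\mathbf d}[t+1]=\mathbf m_t+\alpha[t]\mathbf P\boldsymbol\zeta[t]$, where

$$\mathbf m_t=\big((1-\eta[t])\mathbf I-\alpha[t]\mathbf L\big)\tilde{\mathbf d}[t]+\big((1-\eta[t])\varrho_t-\varrho_{t+1}\big)\mathbf L^+\mathbf v.$$

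For some $c>0$ and all large $t$, the matrix has norm at most $1-c\alpha[t]$ on $\mathbf 1^\perp$. The last term is $O(r_t/t)=O(\alpha[t]^{3/2})$. Convexity of the cube yields

$$\|\mathbf m_t\|^3\le(1-c\alpha[t])\|\tilde{\mathbf d}[t]\|^3+O(\alpha[t]^{5/2}).$$

A second-order expansion of $\|\cdot\|^3$, followed by Young's inequality, gives

$$\begin{aligned}\mathbb E\big[\|\tilde{\mathbf d}[t+1]\|^3\mid\mathcal F_t\big]&\le\|\mathbf m_t\|^3+O\big(\alpha[t]^2\|\mathbf m_t\|+\alpha[t]^3\big)\\&\le(1-c\alpha[t]/2)\|\tilde{\mathbf d}[t]\|^3+O(\alpha[t]^{5/2}).\end{aligned}$$

Since $r_t/r_{t+1}=1+O(1/t)$, the variables $X_t=\|\tilde{\mathbf d}[t]\|^3/r_t^3$ eventually satisfy

$$\mathbb E[X_{t+1}\mid\mathcal F_t]\le(1-c\alpha[t]/4)X_t+O(t^{-9/8}),$$

with deterministic constants. By the Robbins–Siegmund theorem [18], a nonnegative integrable adapted sequence obeying such a recursion tends to zero almost surely when the contraction rates are non-summable and the remainders are summable. Hence

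$$\frac{\mathbf x[t]-x^*\mathbf 1}{r_t}=\frac{\Delta[t]}{r_t}\mathbf 1+\frac{\mathbf L^+\mathbf v}{2\alpha_0}+o(1).$$

This proves (5). Under Assumption 2, both signs of the extreme bias occur, which gives equality. ∎

## V. ANALYTICAL EXAMPLES

For a given instance with $\mathbf v\ne\mathbf 0$, the best choice of $\alpha_0$ in (5) gives $c_{\rm AAC}=2(\bar\sigma\|\mathbf L^+\mathbf v\|_\infty)^{1/2}$. The quantity $(c_{\rm AAC}/c^*)^4$ is the limiting ratio of the times at which the two error envelopes reach a small tolerance.

Take a $d$-regular graph with equal weights and equal units. Let $\mathbf v$ be an eigenvector of the unweighted Laplacian with eigenvalue $\lambda>0$. Substitution in (3) gives

$$\Big(\frac{c_{\rm AAC}}{c^*}\Big)^4=\frac{2d}\lambda\cdot\frac{N\|\mathbf v\|_\infty^2}{\|\mathbf v\|^2}.$$

- On a bipartite graph with $v_i=\pm1$ on the two sides, the ratio is $1$. Tuned anchoring then attains the optimal constant. This includes the case of two agents.
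- On a complete graph with half of the $v_i$ equal to $1$ and half equal to $-1$, the ratio is $2(N-1)/N$.
- On a cycle with $v_i=\cos(2\pi i/N)$, the ratio is $2/\sin^2(\pi/N)\sim2N^2/\pi^2$.

Both constants are continuous in $\omega$, so nearly the same ratios hold on open sets of instances. The comparisons concern the stepsizes (4).

## VI. CONCLUSIONS

For agents without a common scale, the best almost sure error envelope under Gaussian link noise is $2K^{1/4}(\log\log t/t)^{1/4}$, on almost every instance. Memory, nonlinearity, randomization and central coordination cannot lower it. The anchored iteration of [1] already has this order. The room left for improvement is a constant factor, which equals one on some instances and grows without bound on long cycles.

The protocol that attains the constant uses long epochs, and its guarantee is only asymptotic. We have not determined the sharp mean-square constant, nor whether $c^*$ remains attainable with second moments alone.
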